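# The Uniqueness Threshold for $g$-Measures via Auxiliary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary source can be specified by the conditional law $g$ of its next symbol given its entire past. A question going back to Doeblin and Fortet is how fast the variations $v_n$ of $\log g$ must decay for $g$ to determine the source. The best results known to us give uniqueness when $\limsup\sqrt n\,v_n<2$ and, for each $p>2$, a counterexample with $\sum v_n^p<\infty$. They leave open whether $v_n=O(n^{-1/2})$ always gives uniqueness or whether there is a phase transition in the constant. We prove that there is a phase transition on every finite alphabet. By placing an auxiliary process between two copies of the chain, we obtain uniqueness whenever $\limsup\sqrt n\,v_n<2\sqrt2$. We then construct kernels with several stationary laws that satisfy $v_n\le34/\sqrt n$ on four letters and $v_n\le160/\sqrt n$ on two letters.

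**Index Terms.** $g$-measures, chains with infinite memory, auxiliary distributions, Rényi divergence, phase transition.

## I. Introduction

A strictly positive Markov kernel on a finite alphabet has exactly one stationary law. When the next symbol depends on the whole past, this can fail. The stationary laws are then called $g$-measures [1], and the dependence on symbols more than $n$ steps back is measured by the variation $v_n$ of $\log g$. Doeblin and Fortet [2] proved uniqueness for summable variations, and Berbee [3] weakened their condition. Bramson and Kalikow [4] gave the first positive continuous kernel with two $g$-measures.

Later work located the boundary near $n^{-1/2}$. Johansson and Öberg [5] proved uniqueness when $\sum v_n^2<\infty$. Berger, Hoffman and Sidoravicius [6] showed that no larger exponent suffices. Johansson, Öberg and Pollicott [7] obtained uniqueness for $v_n=o(n^{-1/2})$. Berger, Conache, Johansson and Öberg [8] extended this to $\limsup\sqrt n\,v_n<2$, and raised the possibility of a phase transition at this order, as in the long-range Ising model. To our knowledge, no example of non-uniqueness with $v_n=O(n^{-1/2})$ has been given.

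We approach the question through the auxiliary distribution method (ADM), which Aminian, Masiha, Toni and Rodrigues [9] developed for generalization error bounds. Our contributions are the following.

1. Using ADM, we bound from below the overlap of two chains started from different pasts. This gives a uniqueness criterion that contains those above and raises the constant from $2$ to $2\sqrt2$.
2. We construct kernels with $v_n=O(n^{-1/2})$ and more than one $g$-measure.
3. We conclude that the critical order is exactly $n^{-1/2}$, with no logarithmic correction, and that the critical constant is positive and finite. We do not determine its value.

Several tools are borrowed. The block coupling in Section III follows [7], [8], and the balanced geometric mixture goes back to Chernoff [10]. Averaging over a hierarchy of windows is the idea of [4]. Separating signals by random signs is the spread-spectrum technique of communications, and the binary example uses marker involutions in the style of Hedlund [11]. The new element of the construction is the feedback rule (5).

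## II. Problem Formulation

### A. Notations

The alphabet $\mathcal A$ is finite and has at least two letters. Logarithms are natural. For a process $(X_t)_{t\in\mathbb Z}$, the symbols up to time $t$ generate the $\sigma$-field $\mathcal F_t$. If $\mu$ is a stationary law, $\mu_n$ is the law of $n$ consecutive symbols. We write
$$\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\},\qquad \mathrm{Ov}(P,Q)=\sum_w\min\{P(w),Q(w)\}.$$
Under any coupling of $P$ and $Q$, the two samples agree with probability at most the overlap $\mathrm{Ov}(P,Q)$.

### B. Framework of Chains with Infinite Memory

A *past* is a sequence $x=(x_{-1},x_{-2},\dots)$ of letters. A *kernel* is a strictly positive function $g(a|x)$, continuous in the product topology, with $\sum_a g(a|x)=1$. A *$g$-measure* is the law of a stationary process satisfying
$$\mathbb P(X_t=a\mid\mathcal F_{t-1})=g(a|X_{t-1},X_{t-2},\dots).$$
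For $n\ge0$, put
$$v_n=v_n(g)=\sup\left\{\left|\log\frac{g(a|x)}{g(a|y)}\right|:\ a\in\mathcal A,\ x_{-i}=y_{-i}\text{ for }1\le i\le n\right\}.$$
Up to a shift of the index, this is the usual $\operatorname{var}_n\log g$. The quantity of interest is
$$c_*(\mathcal A)=\inf\Big\{\limsup_{n\to\infty}\sqrt n\,v_n(g):\ g\text{ has more than one }g\text{-measure}\Big\}.$$
By [8], $c_*(\mathcal A)\ge2$. The phase transition question is whether $c_*(\mathcal A)<\infty$.

The following standard facts are proved in Appendix A.

**Lemma 1.**

(a) Every kernel $g$ has a $g$-measure.

(b) Suppose kernels $g^N$ converge uniformly to a kernel $g$, and $\mu^N$ is a $g^N$-measure. Then every weak limit point of $(\mu^N)$ is a $g$-measure.

(c) If $g$ has more than one $g$-measure, then it has two, $\mu$ and $\nu$, with $\mathrm{Ov}(\mu_n,\nu_n)\to0$.

### C. Auxiliary Distribution Method

The method of [9] compares two distributions $p$ and $q$ through a third distribution $r$. One controls a cumulant generating function under $r$, and chooses $r$ to make both KL divergences small. For $0<\alpha<1$, the geometric mixture $r\propto p^\alpha q^{1-\alpha}$ attains
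$$\min_r\big\{\alpha\,\mathrm{KL}(r\|p)+(1-\alpha)\,\mathrm{KL}(r\|q)\big\}=-\log\sum_a p(a)^\alpha q(a)^{1-\alpha},$$
which is $1-\alpha$ times the Rényi divergence of order $\alpha$ [9, Lemma 3], [12, Theorem 30]. We will make this choice anew at every time step, with an order $\alpha$ that depends on the history.

### D. Definitions

**Definition 1.** A random variable $W$ is *$\sigma$-sub-Gaussian given* a $\sigma$-field $\mathcal G$ if $\mathbb E[e^{\theta W}\mid\mathcal G]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

This property passes to smaller $\sigma$-fields. By Hölder's inequality, the parameters $\sigma$ add when such variables are added, whatever their dependence.

**Lemma 2.** Let $(R_u)$ be adapted to a filtration $(\mathcal G_u)$, and let $\ell\ge1$. Suppose that $\mathbb E[R_u\mid\mathcal G_{u-\ell}]=0$ and that $R_u$ lies in a $\mathcal G_{u-\ell}$-measurable interval of length $2b$. Then $\sum_{u=t-L+1}^tR_u$ is $\ell b\sqrt L$-sub-Gaussian given $\mathcal G_{t-L+1-\ell}$.

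*Proof.* The terms in one residue class modulo $\ell$ are martingale differences, and there are at most $L$ of them. By Hoeffding's lemma, their sum is $b\sqrt L$-sub-Gaussian. Add the $\ell$ classes. ∎

## III. Uniqueness via ADM

We first choose the auxiliary distribution for one step.

**Lemma 3.** Let $p$ and $q$ be positive distributions on $\mathcal A$, and suppose that $f=\log(p/q)$ satisfies $|f|\le v$. There is a positive distribution $r$ with
$$\mathbb E_r f=0,\qquad \mathrm{KL}(r\|p)=\mathrm{KL}(r\|q)\le v^2/8.$$

*Proof.* If $p=q$, take $r=p$. Otherwise let $r=e^{C}p^\alpha q^{1-\alpha}$, where $C$ normalizes. The mean $\mathbb E_rf$ is continuous in $\alpha$. It equals $-\mathrm{KL}(q\|p)<0$ at $\alpha=0$ and $\mathrm{KL}(p\|q)>0$ at $\alpha=1$. Choose $\alpha$ so that it vanishes. Since
$$\log(r/p)=C-(1-\alpha)f,\qquad\log(r/q)=C+\alpha f,$$
both divergences equal $C$. Since $p$ and $q$ sum to one,
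$$e^C=\mathbb E_re^{(1-\alpha)f}=\mathbb E_re^{-\alpha f}.$$
By Hoeffding's lemma, $f$ is $v$-sub-Gaussian under $r$. Hence $C\le\min\{\alpha,1-\alpha\}^2v^2/2\le v^2/8$. ∎

**Proposition 1 (Overlap of two continuations).** Suppose two pasts agree in their last $b$ symbols. Let $P$ and $Q$ be the laws that $g$ gives to the next $\ell$ symbols after these pasts, and put $V=\sum_{j=b}^{b+\ell-1}v_j^2$. Then
$$\mathrm{Ov}(P,Q)\ge\exp\Big(-\frac V8-\frac{\sqrt V}2\Big).\tag{1}$$

*Proof.* Define an auxiliary law $R$ on $\mathcal A^\ell$ one symbol at a time. After $i$ symbols have been drawn, append them to both pasts. Draw the next symbol from the distribution that Lemma 3 assigns to the two conditional laws, with $v=v_{b+i}$.

The chain rule gives $\mathrm{KL}(R\|P)=\mathrm{KL}(R\|Q)\le V/8$. Under $R$, the variable $F=\log(P/Q)$ is a sum of martingale differences, so $\mathbb E_RF^2\le V$. By Jensen's inequality,
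$$\begin{aligned}\mathrm{Ov}(P,Q)&=\mathbb E_R\exp\Big(-\max\Big\{\log\frac RP,\log\frac RQ\Big\}\Big)\\&\ge\exp\Big(-\frac{\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q)+\mathbb E_R|F|}2\Big),\end{aligned}$$
and (1) follows. ∎

**Theorem 1 (Uniqueness).** Put $V(n)=\sum_{j<n}v_j^2$. If
$$\liminf_{n\to\infty}\frac{V(n)}{\log n}<8,\tag{2}$$
then $g$ has exactly one $g$-measure. In particular, this holds if $\limsup\sqrt n\,v_n<2\sqrt2$.

*Proof.* Choose $\varepsilon\in(0,1/2)$ such that
$$(1/8+\varepsilon)V(n)\le(1-2\varepsilon)\log n\tag{3}$$
for infinitely many $n$. Choose an integer $\lambda\ge2$ with $\varepsilon\log\lambda\ge1/(16\varepsilon)$. For $i\ge0$, define
$$b_i=\lambda^i-1,\qquad\ell_i=b_{i+1}-b_i=(\lambda-1)\lambda^i,$$
$$p_i=\lambda^{-\varepsilon}e^{-(1/8+\varepsilon)(V(b_{i+1})-V(b_i))},\qquad\pi_i=\prod_{j<i}p_j.$$
Since $\sqrt V/2\le\varepsilon V+1/(16\varepsilon)$, the overlap in Proposition 1 is at least $p_i$ when $b=b_i$ and $\ell=\ell_i$.

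If $n$ satisfies (3) and $\lambda^i\le n<\lambda^{i+1}$, then
$$\pi_i\ell_i\ge\lambda^{-\varepsilon i}\,\lambda^{-(1-2\varepsilon)(i+1)}\,\lambda^i\ge\lambda^{\varepsilon i-1}.$$
Thus $\sum_i\pi_i\ell_i=\infty$.

Let $\mu$ and $\nu$ be $g$-measures, and fix an integer $I\ge1$. Draw two pasts from $\mu$ and $\nu$, and extend them block by block, starting in state $0$. In state $i$, the current pasts agree in at least their last $b_i$ symbols. Let $P$ and $Q$ be the laws of the next $\ell_i$ symbols, and put $H=\min\{P,Q\}/\mathrm{Ov}(P,Q)$.

- With probability $p_i$, declare a success, append one block drawn from $H$ to both pasts, and move to state $i+1$.
- Otherwise, append blocks drawn from $(P-p_iH)/(1-p_i)$ and $(Q-p_iH)/(1-p_i)$, and return to state $0$.

On reaching state $I$, also return to state $0$.

Given everything generated earlier, the two new blocks have laws $P$ and $Q$. Hence, for any cylinder event, its probability under $g$ given the first process so far is a martingale from block to block. It follows that the first process has law $\mu$. Likewise, the second has law $\nu$.

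The cycles of states between visits to $0$ are independent and identically distributed, with mean duration $\sum_{i<I}\pi_i\ell_i$. Fix $n$, and choose $i_0$ with $\ell_{i_0}\ge2n$. A successful block of index $i\ge i_0$ contains at least $\ell_i/2=\ell_{i+1}/(2\lambda)$ windows of length $n$ on which the processes agree. For $i<I$, a cycle contains such a block with probability $\pi_{i+1}$.

By stationarity, the processes agree on any fixed window with probability at most $\mathrm{Ov}(\mu_n,\nu_n)$. The law of large numbers and bounded convergence therefore give
$$\mathrm{Ov}(\mu_n,\nu_n)\ge\frac1{2\lambda}\cdot\frac{\sum_{i_0<i\le I}\pi_i\ell_i}{\sum_{i<I}\pi_i\ell_i}.$$
Letting $I\to\infty$ yields $\mathrm{Ov}(\mu_n,\nu_n)\ge1/(2\lambda)$ for every $n$. Parts (a) and (c) of Lemma 1 complete the proof. ∎

**Remark 1 (Recovering earlier criteria).** Condition (2) holds when $\sum v_n^2<\infty$ or $\limsup\sqrt n\,v_n<2$. Berbee's condition $\sum_ne^{-(v_1+\dots+v_n)}=\infty$ forces $\liminf(v_1+\dots+v_n)/\log n\le1$. As $v_n\to0$, it also implies (2).

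**Remark 2 (The gain from ADM).** The usual lower bound on the overlap is half the squared Bhattacharyya coefficient. It gives the exponent $V/4$ and leads to the constant $2$. The auxiliary process gives $V/8$ to leading order.

## IV. Non-Uniqueness at Order $n^{-1/2}$

**Theorem 2 (Non-uniqueness).** On every finite alphabet with at least two letters, there is a kernel with more than one $g$-measure and
$$v_n\le160/\sqrt n\qquad\text{for all }n\ge1.$$
With at least four letters, $160$ can be replaced by $34$.

Proposition 1 indicates the difficulty. When $v_n=O(n^{-1/2})$, the quantity $V$ stays bounded between the scales $n$ and $4n$. One should therefore expect a sign passed from one scale to the next to be misread with a probability that does not tend to zero. We instead add up the evidence from all lower scales, and let each scale move this sum by a bounded amount.

### A. A Hierarchy of Scores

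For $k\ge1$, put
$$T_k=10^{10}\cdot4^k,\qquad D_k=1.01\,T_k.$$
Suppose we are given *readings* $Y_k(t)$, each a fixed function of the symbols at times in $(t-T_k/100,\,t]$. Define *scores* by $Z_0=0$ and
$$Z_k(t)=\frac1{T_k}\sum_{u=t-T_k+1}^t\big[Z_{k-1}(u-D_k)+Y_k(u)\big].\tag{4}$$
Define *controls* by
$$U_k(u)=\operatorname{clip}\big(Z_{k+1}(u-D_k)-Z_{k-1}(u-D_k)\big).\tag{5}$$
The kernel will make $Y_k$ a noisy estimate of $U_k$. Thus level $k$ moves the score below it toward the score above it, by at most one unit.

The scores do not involve the controls, so these definitions are not circular. Since $1+1.01+2.68/4=2.68$, induction shows that $Z_k(t)$ depends only on times in $(t-2.68\,T_k,\,t]$. Consequently,
$$U_k(u)\text{ depends only on times in }(u-12T_k,\ u-D_k].\tag{6}$$

For $N\ge1$ and $\omega\in\{-1,1\}$, define truncated controls by
$$\widetilde U_k=U_k\quad(k<N),\qquad\widetilde U_N=\omega,\qquad\widetilde U_k=0\quad(k>N).$$
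The averaged reading error is
$$\eta_k(t)=\frac1{T_k}\sum_{u=t-T_k+1}^t\big[Y_k(u)-\widetilde U_k(u)\big].$$

**Proposition 2 (The top sign reaches the first level).** Consider a stationary process. Suppose that for $1\le k\le N$, the error $\eta_k(t)$ is $(1.03/\sqrt6)$-sub-Gaussian given $\mathcal F_{t-D_k}$. Then
$$\mathbb E\,e^{-3\omega Z_k(0)}\le e^{-3k/2}\qquad(0\le k\le N).$$
In particular, $\omega\,\mathbb EY_1(0)\ge1/2$.

*Proof.* Negating all readings negates the scores and the controls $U_k$, so we may assume $\omega=1$. Write $M_k=\mathbb Ee^{-3Z_k(0)}$, which is finite because $Z_k$ is bounded.

Fix $1\le k\le N$, and put $B(u)=Z_{k-1}(u-D_k)+\widetilde U_k(u)$. By (4),
$$Z_k(t)=\frac1{T_k}\sum_{u=t-T_k+1}^tB(u)+\eta_k(t).$$
Every $B(u)$ in this sum is $\mathcal F_{t-D_k}$-measurable. Moreover,
$$\mathbb E[e^{-3\eta_k(t)}\mid\mathcal F_{t-D_k}]\le e^{9(1.03)^2/12}\le e^{0.8}.$$
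Conditioning, convexity and stationarity now give $M_k\le e^{0.8}\,\mathbb Ee^{-3B(0)}$.

For real $z$ and $z'$, we have $z+\operatorname{clip}(z'-z)\ge\min\{z+1,z'\}$. Hence, for $k<N$,
$$M_k\le e^{0.8}\big(e^{-3}M_{k-1}+M_{k+1}\big).$$
For $k=N$, the same bound holds without the last term, since $\widetilde U_N=1$. Put $w_k=e^{3k/2}M_k$ for $0\le k\le N$, and $w_{N+1}=0$. Then
$$w_k\le e^{-0.7}(w_{k-1}+w_{k+1})\qquad(1\le k\le N).$$
Because $e^{-0.7}<1/2$, the largest of $w_0,\dots,w_N$ cannot have an index $k\ge1$. It is therefore $w_0=1$.

Finally, Jensen's inequality gives $\mathbb EY_1(0)=\mathbb EZ_1(0)\ge1/2$. ∎

### B. Construction of the Kernel

*Proof of Theorem 2.* We begin with four letters, written $X_t=(S_t,\xi_t)\in\{-1,1\}^2$. Put $A_k=\sqrt{6/T_k}$. Then $A_{k+1}=A_k/2$ and
$$\delta:=\sum_{j\ge1}(j+1)A_j\le10^{-3}.$$
Take the readings $Y_k(t)=S_t\xi_{t-k}/A_k$, and form the controls by (4) and (5). Define
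$$m(t)=\sum_{k\ge1}A_kU_k(t)\xi_{t-k},\qquad g\big((s,\xi)\mid X_{t-1},X_{t-2},\dots\big)=\frac{1+s\,m(t)}4.\tag{7}$$
The series converges uniformly and $|m|\le10^{-3}$, so $g$ is a kernel.

*Variations.* Suppose two pasts agree in their last $n\ge1$ symbols. Let $k$ be the least index with $12T_k>n$. By (6), the terms of $m$ with smaller index agree. The two values of $m$ thus differ by at most
$$2\sum_{j\ge k}A_j=4A_k<4\sqrt{72/n}.\tag{8}$$
It follows that $v_n\le4\sqrt{72}/(0.999\sqrt n)<34/\sqrt n$.

*Reading errors.* Replace $U_k$ by $\widetilde U_k$ in (7), obtaining $\widetilde m$ and a kernel $g^{N,\omega}$. Work under a $g^{N,\omega}$-measure $\mu^{N,\omega}$. Given $\mathcal F_{u-1}$, the sign $S_u$ has mean $\widetilde m(u)$, and $\xi_u$ is fair. For $k\le N$,
$$A_k\big(Y_k(u)-\widetilde U_k(u)\big)=\big(S_u-\widetilde m(u)\big)\xi_{u-k}+\sum_{j\le N,\ j\ne k}A_j\widetilde U_j(u)\,\xi_{u-j}\xi_{u-k}.\tag{9}$$
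The first term satisfies the hypotheses of Lemma 2 with $\ell=b=1$.

For the term of index $j$, put $i=\min\{j,k\}$. Since $D_j>j$, every factor except the fair sign $\xi_{u-i}$ is $\mathcal F_{u-i-1}$-measurable. Lemma 2 therefore applies with $b=A_j$ and $\ell=i+1$. Here $\ell\le j+1$, and also $\ell\le k+1\le D_k-T_k$.

Consequently, the sum of (9) over $t-T_k<u\le t$ is $(1+\delta)\sqrt{T_k}$-sub-Gaussian given $\mathcal F_{t-D_k}$. Dividing by $A_kT_k=\sqrt{6T_k}$ verifies the hypothesis of Proposition 2. Thus $\omega\,\mathbb EY_1(0)\ge1/2$ under $\mu^{N,\omega}$, for every $N$.

*Passage to the limit.* For either sign $\omega$, the kernels $g^{N,\omega}$ converge uniformly to the same kernel $g$. By compactness and Lemma 1(b), the measures $\mu^{N,\omega}$ have a weak limit point $\mu^\omega$ that is a $g$-measure. Since $Y_1(0)$ depends on finitely many symbols,
$$\mathbb E_{\mu^{+1}}Y_1(0)\ge\tfrac12,\qquad\mathbb E_{\mu^{-1}}Y_1(0)\le-\tfrac12.$$
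These two $g$-measures are distinct.

*Other alphabets.* Appendix B gives the binary example. If $\phi$ maps a larger alphabet onto $\mathcal A$, put
$$g'(a|x)=\frac{g(\phi(a)\,|\,\phi(x))}{|\phi^{-1}(\phi(a))|}.$$
This kernel has the same variations as $g$. Distinct $g$-measures lift to distinct $g'$-measures by choosing preimages independently and uniformly. ∎

### C. Comparison with Earlier Results

Theorems 1 and 2 answer the question of Section II-B.

**Corollary 1 (Phase transition).** For every finite alphabet with at least two letters,
$$2\sqrt2\le c_*(\mathcal A)\le160.$$
If $|\mathcal A|\ge4$, then $c_*(\mathcal A)\le34$.

Table I lists the conditions on both sides of the threshold. It concerns uniqueness only. The work [7] also proves the Bernoulli property, which we do not address.

**Table I. Conditions on the variations**

| Condition | Conclusion | Source |
|---|---|---|
| $\sum v_n^2<\infty$ | Uniqueness | [5] |
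| $v_n=o(n^{-1/2})$ | Uniqueness | [7] |
| $\limsup\sqrt n\,v_n<2$ | Uniqueness | [8] |
| $\limsup\sqrt n\,v_n<2\sqrt2$ | Uniqueness | Theorem 1 |
| $v_n\le34/\sqrt n$ | Uniqueness can fail | Theorem 2 |
| $\sum v_n^p<\infty$ for a given $p>2$ | Uniqueness can fail | [6] |

## V. Example

The transition occurs within a single family of kernels. Keep the function $m$ of (7), and let
$$g_\beta\big((s,\xi)\mid X_{t-1},X_{t-2},\dots\big)=\frac{1+\beta s\,m(t)}4,\qquad0\le\beta\le1.$$
By (8), $v_n(g_\beta)\le34\beta/\sqrt n$. Theorem 1 gives a unique stationary law for $\beta\le0.083$, while Theorem 2 gives at least two for $\beta=1$. Throughout the family, every transition probability is within $10^{-3}$ of $1/4$.

## VI. Conclusion and Future Works

Uniqueness of $g$-measures is lost at variations of order exactly $n^{-1/2}$. An auxiliary process built from geometric mixtures gives uniqueness below the constant $2\sqrt2$. Feedback between neighboring scales gives non-uniqueness at a finite constant.

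The value of $c_*(\mathcal A)$ remains open, as does its dependence on the alphabet. The constants $34$ and $160$ have not been optimized. It would also be interesting to know whether a monotone kernel can have two $g$-measures at this order.

## Appendix A: Proof of Lemma 1

Let $\Pi$ be the Markov kernel on pasts that appends the letter $a$ to $x$ with probability $g(a|x)$. The $g$-measures correspond to the invariant laws of $\Pi$. This kernel is Feller on a compact space, so the Krylov–Bogolyubov theorem gives (a).

For (b), let $h$ depend on finitely many symbols before time $0$, and pass to the limit in
$$\mathbb E_{\mu^N}\big[h\,\mathbf 1\{X_0=a\}\big]=\mathbb E_{\mu^N}\big[h\,g^N(a|X_{-1},X_{-2},\dots)\big].$$

For (c), let $\rho\ne0$ be the difference of two invariant laws. Then $\rho^+\Pi\ge(\rho\Pi)^+=\rho^+$. The two sides have equal mass, so $\rho^+$ is invariant. The same holds for $\rho^-$. Normalizing them gives two mutually singular invariant laws. Approximating a separating set by cylinder sets shows that the overlaps of their $n$-symbol marginals tend to zero. ∎

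## Appendix B: Proof of Theorem 2 for Two Letters

Let $X_t\in\{-1,1\}$. Call a time $p$ *open* if $(X_{p-2},X_{p-1})=(1,-1)$. Call it a *slot* if, in addition, $X_{p+1}=1$. Let $J_p$ be the indicator that $p$ is a slot.

Consecutive times cannot both be open. Also, if $p$ is a slot, then $p+2$ is not open. Thus any two slots are at distance at least three.

Let $\Phi_p$ reverse $X_p$ when $p$ is a slot, and do nothing otherwise. Only the indicators $J_{p-1}$, $J_{p+1}$ and $J_{p+2}$ involve $X_p$, and all three vanish whenever $J_p=1$. Hence $\Phi_p$ preserves the set of slots and is an involution.

Call a function *blind* if it is invariant under every $\Phi_p$. Both $J_p$ and $\xi_p=X_p(1-J_p)$ are blind, and they depend only on times $p-2,\dots,p+1$. Writing $\mathbb E_0$ for expectation under independent fair signs, we have
$$\mathbb E_0J_p=\tfrac18,\qquad\mathbb E_0\xi_p=0,\qquad\mathbb E_0\xi_p^2=\tfrac78.$$

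*The kernel.* Put $q=7/64$ and $A_k=q^{-1}\sqrt{6/T_k}$. We still have $\delta=\sum_j(j+1)A_j\le10^{-3}$. Define
$$Y_k(p+1)=\frac{J_pX_p\,\xi_{p-5k}}{qA_k},\qquad m(p)=\sum_{k\ge1}A_kU_k(p+1)\,\xi_{p-5k},$$
with the controls given by (4) and (5). The value $m(p)$ depends only on symbols before time $p$.

When $p$ is open, give the pair $(X_p,X_{p+1})$ the conditional law
$$\tfrac14\big(1+m(p)J_pX_p\big).\tag{10}$$
These pairs do not overlap. All other symbols are fair. Explicitly, at an open time $p$, the symbol $X_p$ has probability $(2+m(p)X_p)/4$. The next symbol is then $-1$ with probability $1/(2+m(p)X_p)$. This defines a kernel $g$.

*Variations.* The last three symbols determine which rule applies. In each case, the derivative of $\log g$ with respect to $m$ has absolute value at most $0.501$. The argument for (8) gives
$$v_n\le0.501\cdot\frac{64}7\cdot\frac{4\sqrt{72}}{\sqrt n}<\frac{160}{\sqrt n}\qquad(n\ge3).$$
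For $n=1,2$, the bound holds because $v_0\le1$.

As before, replace $U_k$ by $\widetilde U_k$ to obtain $\widetilde m$ and $g^{N,\omega}$, and work under a $g^{N,\omega}$-measure.

**Lemma 4.** If $H$ is blind and depends only on times in $[\tau+2,n]$, then $\mathbb E[H\mid\mathcal F_\tau]=\mathbb E_0H$.

*Proof.* Let $\tau'=\tau+1$ if $\tau$ is open, and $\tau'=\tau$ otherwise. Then $\tau'$ is not open, so no pair is unfinished at time $\tau'$. Fix the symbols up to $\tau'$. By (10), the conditional expectation of $H$ is the uniform average, over $X_{\tau'+1},\dots,X_{n+1}$, of
$$H\prod_{\tau'<p\le n}\big(1+\widetilde m(p)J_pX_p\big).$$
The involution $\Phi_p$ preserves this uniform distribution. It fixes $H$, $\widetilde m(p)$ and all factors of index below $p$, and it negates $J_pX_p$. We can therefore remove the factors one at a time, from the last to the first, without changing the average. What remains is $\mathbb E_0H$. ∎

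*Reading errors.* For $k\le N$ and $u=p+1$,
$$\begin{aligned}qA_k\big(Y_k(u)-\widetilde U_k(u)\big)={}&J_p\big(X_p-\widetilde m(p)\big)\xi_{p-5k}\\&+\sum_{j\le N}A_j\widetilde U_j(u)\big[J_p\,\xi_{p-5j}\,\xi_{p-5k}-q\mathbf 1\{j=k\}\big].\end{aligned}\tag{11}$$

For the first term, use the filtration $\mathcal G_p=\sigma(\mathcal F_p,J_p)$. The term vanishes unless $p$ is open. If $p$ is open, then $J_{p-1}=0$, so conditioning on $\mathcal G_{p-1}$ is the same as conditioning on $\mathcal F_{p-1}$. By (10), the conditional mean is zero. The possible values are $0$ and $(\pm1-\widetilde m(p))\xi_{p-5k}$, which lie in a $\mathcal G_{p-1}$-measurable interval of length two. Lemma 2 applies with $\ell=b=1$.

For the term of index $j$, put $i=\min\{j,k\}$ and $\tau=p-5i-4$. The control $\widetilde U_j(u)$ is $\mathcal F_\tau$-measurable.

- If $j\ne k$, then $\xi_{p-5\max\{j,k\}}$ is also $\mathcal F_\tau$-measurable. Lemma 4 gives $\mathbb E[J_p\xi_{p-5i}\mid\mathcal F_\tau]=0$.
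- If $j=k$, Lemma 4 gives $\mathbb E[J_p\xi_{p-5k}^2\mid\mathcal F_\tau]=q$.

In both computations, the two factors depend on disjoint sets of times and are therefore independent under $\mathbb E_0$. Lemma 2 now applies with $b=A_j$ and $\ell=5(i+1)$. Here $\ell\le5(j+1)$ and $\ell\le D_k-T_k$.

The sum of (11) over $t-T_k<u\le t$ is thus $(1+5\delta)\sqrt{T_k}$-sub-Gaussian given $\mathcal F_{t-D_k}$. Dividing by $qA_kT_k=\sqrt{6T_k}$ verifies the hypothesis of Proposition 2. The limiting argument of Section IV-B then gives two $g$-measures, one with $\mathbb EY_1(0)\ge1/2$ and one with $\mathbb EY_1(0)\le-1/2$. ∎
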